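\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\title{Where Do the Iterates Go?\\ An Elementary Convergence Proof for Learned Proximal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned proximal network (LPN) is a denoiser whose architecture makes it an
exact proximal operator. Fang, Buchanan and Sulam showed that plug-and-play ADMM
with a softplus LPN converges whatever the trained weights are. Their proof
combines a general theory of nonconvex ADMM with the Kurdyka--\L{}ojasiewicz
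(KL) inequality and the o-minimality of the real exponential field. We prove the
same theorem in about two pages with none of these tools. One convexity
inequality shows that the steps of the algorithm tend to zero, so the iterates
either converge or accumulate at uncountably many fixed points. A residue
computation shows that there are at most countably many. We also give a short
proof of the same authors' theorem on proximal matching.
\end{abstract}

\section{Introduction}

Recovering a signal from incomplete or noisy measurements requires a model of
which signals are plausible. Plug-and-Play (PnP) methods supply one by placing a
denoiser inside an optimization algorithm \citep{venkat}. With an arbitrary
neural denoiser, the resulting iteration need not converge. The \emph{learned
proximal networks} of \citet{fang} resolve this by design: the denoiser is the
gradient of a convex network, and PnP-ADMM converges with no condition on how
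that network was trained.

The proof of this guarantee is long, and it rests on deep results. One shows that
the implicit regularizer is definable in an o-minimal structure, deduces the KL
inequality, and applies the nonconvex ADMM theory of \citet{themelis}. The recent
treatment of \citet{pritchard} shortens the study of the regularizer, but it also
obtains convergence of the iterates from the KL inequality and o-minimality (see
Appendix~\ref{app:related} for earlier work). \emph{Is this machinery needed for
a softplus network?}

In this work, we show that it is not. The KL inequality serves to stop the
iterates from drifting along a continuum of fixed points, and we prove that no
such continuum exists. The reason is visible in backpropagation: the gradient of
a softplus network is a \emph{polynomial} in the slopes of its neurons, while the
forward pass is \emph{logarithmic} in the same slopes. At a fixed point the two
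must agree, and a residue rules this out on any uncountable set. The result is
the full convergence theorem of \citet{fang}, proved using only calculus and
first-course field theory. We also reprove their other principal theorem, on
learning by proximal matching.

\section{Background}

Given $A\in\R^{m\times n}$ and measurements $y\in\R^m$, we seek critical points of
\begin{equation}\label{eq:objective}
  \tfrac12\|y-Ax\|^2+\rho R(x),
\end{equation}
where $\rho>0$ and the regularizer $R$ may be nonconvex. Norms are Euclidean for
vectors and spectral for matrices.

\paragraph{Proximal operators}
We write $\prox_R(w)=\argmin_x\{\tfrac12\|x-w\|^2+R(x)\}$. The convex conjugate
of a function $\Psi$ is $\Psi^*(x)=\sup_w\{\langle x,w\rangle-\Psi(w)\}$.

\paragraph{Plug-and-Play}
With a denoiser $f$, and in the update order of \citet{fang}, PnP-ADMM is
\begin{equation}\label{eq:admm}
\begin{aligned}
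  x_{k+1}&=\argmin_x\{\tfrac12\|y-Ax\|^2+\tfrac\rho2\|z_k-u_k-x\|^2\},\\
  u_{k+1}&=u_k+x_{k+1}-z_k,\\
  z_{k+1}&=f(u_{k+1}+x_{k+1}).
\end{aligned}
\end{equation}

\section{Learned Proximal Networks}

An LPN starts from an input convex neural network $\psi$ \citep{amos} with
activation $t\mapsto\beta^{-1}\log(1+e^{\beta t})$, $\beta>0$. Number its neurons
$1,\dots,N$ layer by layer. Let $t_j$ and $a_j$ be the input and output of neuron
$j$, each multiplied by $\beta$. For any depth and widths, the network then reads
\begin{equation}\label{eq:net}
  t_j=\ell_j(w)+\sum_{i<j}W_{ji}a_i,\qquad
  a_j=\log(1+e^{t_j}),\qquad
  \psi(w)=c_0+\sum_{j=1}^N c_ja_j,
\end{equation}
where each $\ell_j:\R^n\to\R$ is affine and $W_{ji},c_j\ge0$ for $j\geq1$. By
induction every $a_j$ is smooth and convex in $w$, and hence so is $\psi$. The
LPN with strong convexity weight $0<\alpha<1$ is
\[
  f=\nabla\Psi,\qquad \Psi(w)=\psi(w)+\tfrac\alpha2\|w\|^2 .
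\]

\paragraph{The network in terms of its slopes}
Let $s_j=e^{t_j}/(1+e^{t_j})\in(0,1)$ be the slope of neuron $j$ at the input
$w$. The chain rule gives $\nabla a_j=s_j(\nabla\ell_j+\sum_{i<j}W_{ji}\nabla a_i)$,
where $\nabla\ell_j$ is constant. By induction there is a polynomial map
$P:\R^N\to\R^n$ such that, for every $w$,
\begin{equation}\label{eq:backward}
  \nabla\psi(w)=P(s).
\end{equation}
In particular, $\nabla\psi$ is bounded. Moreover $t_j=\log\frac{s_j}{1-s_j}$ and
$a_j=-\log(1-s_j)$, so the forward pass becomes
\begin{equation}\label{eq:forward}
  \log\frac{s_j}{1-s_j}+\sum_{i<j}W_{ji}\log(1-s_i)=\ell_j(w),\qquad j=1,\dots,N.
\end{equation}

\paragraph{The learned prior}
The following known fact is needed only to interpret the limit of the algorithm.
Its short proof is in Appendix~\ref{app:prior}.

\begin{proposition}[The regularizer of an LPN]\label{prop:prior}
The function $R=\Psi^*-\tfrac12\|\cdot\|^2$ is continuously differentiable on
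$\R^n$. It satisfies $f=\prox_R$ and $\nabla R(f(w))=w-f(w)$ for all $w$.
\end{proposition}

\subsection{Learning the prior by proximal matching}

To train an LPN, \citet{fang} measure the denoising error through
$m_\gamma(t)=1-(\pi\gamma^2)^{-n/2}e^{-t^2/\gamma^2}$ and let $\gamma$ decrease
to zero. Their Theorem~3.2 identifies the ideal outcome.

\begin{theorem}[Proximal matching]\label{thm:pm}
Let $X$ be a bounded random vector in $\R^n$ with a continuous density $p$. Let
$Y=X+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon\sim\mathcal N(0,I)$ is
independent of $X$. For every measurable $g:\R^n\to\R^n$, the limit
\[
  \mathcal L(g)=\lim_{\gamma\searrow0}\mathbb E\,m_\gamma(\|g(Y)-X\|)
\]
exists. For almost every $y$, the posterior density of $X$ given $Y=y$ has a
unique mode, $\prox_{-\sigma^2\log p}(y)$. The functional $\mathcal L$ has a
minimizer, and its minimizers are exactly the measurable functions that equal
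this mode almost everywhere.
\end{theorem}

The proof is in Appendix~\ref{app:pm}. It uses the joint density directly, and
convexity takes the place of a measurable selection theorem.

\section{Solving Inverse Problems with LPN}

We now state the main result. It contains Theorem~4.1 of \citet{fang}, together
with the optimality conditions that they add in their appendix.

\begin{theorem}[Convergence of PnP-ADMM with an LPN]\label{thm:main}
Let $f$ be a softplus LPN with $0<\alpha<1$, and let $\rho>\|A^TA\|$. From any
initialization, the iterates $(x_k,u_k,z_k)$ of \eqref{eq:admm} converge to a
fixed point $(x^*,u^*,z^*)$ of \eqref{eq:admm}, and
\begin{equation}\label{eq:kkt}
  x^*=z^*,\qquad u^*=-\tfrac1\rho A^T(Ax^*-y),\qquad u^*=\nabla R(z^*).
\end{equation}
In particular, $x^*$ is a critical point of \eqref{eq:objective}. Furthermore,
\eqref{eq:admm} has at most countably many fixed points.
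\end{theorem}

The proof is in Appendix~\ref{app:main}, and we comment on it here. First, the
last assertion is not in \citet{fang}. It holds for all weights, with no
genericity assumption, and it is what replaces the KL inequality. Second, the
convergence argument never uses $R$, the inverse of $f$, or a Lipschitz constant
of $f$. Third, the argument also covers PnP proximal gradient descent (PnP-PGD)
with linear measurements; see Theorem~\ref{thm:pgd}.

\section{Conclusion}

PnP-ADMM with a softplus LPN converges because its steps vanish and its fixed
points are countable, and both facts have short direct proofs. The second uses
the particular form of softplus and the linearity of $A$, both of which are
hypotheses of the original theorem. We make no claim about the extensions to
other activations \citep{pritchard} or to PnP-PGD with nonlinear measurements
\citep[appendix]{fang}.

\appendix

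\section{Related Works}\label{app:related}

\paragraph{Convergence with Proximal Denoisers}
The proof of \citet{fang} uses three theorems of \citet{themelis}, the KL
inequality for definable functions, the o-minimality of the real exponential
field, the results of \citet{gribonval}, and invariance of domain. It also needs
five lemmas on the regularity and definability of the network and its
regularizer. The closest later work is that of \citet{pritchard}. They derive the
regularity of $R$ from convex conjugation, allow nonsmooth activations, and obtain
convergence from the KL theorem of \citet{attouch}. For gradient-step denoisers,
\citet{hurault} verify the KL inequality through the analyticity of softplus.
Proposition~\ref{prop:prior} appears in essence in both papers, and the link
between proximal maps and subgradients that underlies it and
Appendix~\ref{app:pm} is that of \citet{gribonval}. To our knowledge, proving
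convergence for LPNs by counting fixed points is new.

\paragraph{Envelope Functions}
Up to a constant, the energy in Step~2 below is the forward--backward envelope of
\eqref{eq:objective} divided by $\rho$. The idea that Douglas--Rachford splitting
is a scaled gradient method on such an envelope is due to \citet{patrinos}. For an
LPN the envelope has a closed form, and the descent estimate takes one line.
Step~4 is the classical observation of \citet{ostrowski} on bounded sequences with
vanishing steps.

\paragraph{Functional Transcendence}
Lemma~\ref{lem:count} is a statement of the type covered by the theorem of
\citet{ax}, and the use of derivations and closed logarithmic forms comes from
that work. Averaging over conjugates and then inspecting a pole is standard in
Liouville's theory of integration \citep{rosenlicht}, and computing with formal
residues in several variables goes back to Jacobi. We do not use Ax's theorem,
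because the triangular structure of a feedforward network allows a short direct
argument.

\section{Additional Theorems}

\begin{theorem}[Convergence of PnP-PGD with an LPN]\label{thm:pgd}
Let $f$ be a softplus LPN with $0<\alpha<1$, and let $\eta>0$ satisfy
$\eta\|A^TA\|<1$. From any initialization, the iteration
$x_{k+1}=f(x_k-\eta A^T(Ax_k-y))$ converges to one of its fixed points, which is
a critical point of \eqref{eq:objective} with $\rho=1/\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:pgd}.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:prior}}\label{app:prior}

\begin{proof}
Since $\nabla^2\Psi\succeq\alpha I$, for each $x$ the function
$w\mapsto\langle x,w\rangle-\Psi(w)$ has a unique maximizer, characterized by
$f(w)=x$. Thus $f$ is bijective, and $f^{-1}$ is smooth by the inverse function
theorem. Differentiating $\Psi^*(x)=\langle x,f^{-1}(x)\rangle-\Psi(f^{-1}(x))$
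gives $\nabla\Psi^*=f^{-1}$, so $\nabla R(f(w))=w-f(w)$. Finally,
\[
  \tfrac12\|x-w\|^2+R(x)
  =\bigl[\Psi^*(x)-\langle x,w\rangle+\Psi(w)\bigr]+\tfrac12\|w\|^2-\Psi(w).
\]
The bracket is nonnegative and vanishes exactly when $x=f(w)$. Hence $f=\prox_R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pm}}\label{app:pm}

\begin{proof}
The joint density $q(x,y)=(2\pi\sigma^2)^{-n/2}e^{-\|y-x\|^2/(2\sigma^2)}p(x)$ is
continuous, and $p$ is bounded and supported in some ball $\|x\|\le r$. So
$\bar q(y)=\max_xq(x,y)$ is attained, is positive, and is at most a constant times
$\exp(-(\|y\|-r)_+^2/(2\sigma^2))$. The maximizers are the posterior modes, and
taking logarithms identifies them with $\prox_{-\sigma^2\log p}(y)$. Up to an
additive constant, $\sigma^2\log\bar q(y)+\tfrac12\|y\|^2$ equals
\[
  \Phi(y)=\max_{x:\,p(x)>0}\bigl\{\langle x,y\rangle-\tfrac12\|x\|^2+\sigma^2\log p(x)\bigr\}.
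\]
This maximum of affine functions is finite and convex, and every mode is a
subgradient of $\Phi$ at $y$. A finite convex function on $\R^n$ is continuous and
almost everywhere differentiable \citep[Theorems~10.1 and~25.5]{rockafellar}.
Hence $\bar q$ is continuous and integrable, and for almost every $y$ the only mode
is $\nabla\Phi(y)$. This is a measurable function of $y$, being a limit of
difference quotients.

For measurable $g$, the substitution $x=g(y)+\gamma\xi$ gives
\[
  1-\mathbb E\,m_\gamma(\|g(Y)-X\|)
  =\iint q(g(y)+\gamma\xi,y)\,\pi^{-n/2}e^{-\|\xi\|^2}\,\dd\xi\,\dd y .
\]
The integrand is at most $\bar q(y)\pi^{-n/2}e^{-\|\xi\|^2}$, so dominated
convergence yields
\[
  \mathcal L(g)=1-\int q(g(y),y)\,\dd y\ \ge\ 1-\int\bar q(y)\,\dd y .
\]
Equality holds exactly when $g=\nabla\Phi$ almost everywhere.
\end{proof}

\subsection{Proofs of the PnP Convergence Results}

The plan is to show that the iterates are bounded with vanishing steps, and that
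their possible cluster points form a countable set. The count rests on the
following lemma, which we prove in Appendix~\ref{app:count}.

\begin{lemma}[Logarithms against polynomials]\label{lem:count}
For any real numbers $W_{ji}$ and real polynomials $h_1,\dots,h_N$ in $N$
variables, the system
\begin{equation}\label{eq:system}
  \log\frac{s_j}{1-s_j}+\sum_{i<j}W_{ji}\log(1-s_i)=h_j(s),\qquad j=1,\dots,N,
\end{equation}
has at most countably many solutions $s\in(0,1)^N$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main} (PnP-ADMM)}\label{app:main}

\begin{proof}
Put $Q=A^TA/\rho$, $b=A^Ty/\rho$ and $M=I-Q$. The hypothesis on $\rho$ gives
$0\prec M\preceq I$. Let $\delta_k=x_{k+1}-x_k$ and
$\mathcal F=\{x: x=f(Mx+b)\}$.

\emph{Step 1: a recursion in $x$ alone.}
The first update in \eqref{eq:admm} says that $Qx_{k+1}-b+(u_k+x_{k+1}-z_k)=0$,
and the term in parentheses is $u_{k+1}$. So for $k\ge1$,
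\begin{equation}\label{eq:uz}
  u_k=b-Qx_k,\qquad z_k=f(Mx_k+b).
\end{equation}
The second update now reads $-Q\delta_k=x_{k+1}-z_k$, that is,
\begin{equation}\label{eq:rec}
  f(Mx_k+b)-x_k=(I+Q)\delta_k .
\end{equation}
Likewise, the fixed points of \eqref{eq:admm} are the triples $(x,b-Qx,x)$ with
$x\in\mathcal F$.

\emph{Step 2: the steps vanish.}
Let $E(x)=\tfrac12\langle x,Mx\rangle-\Psi(Mx+b)$. Since $\nabla\psi$ is bounded
and $M^2\preceq M$, there is a constant $C$ with
\[
  E(x)\ge\tfrac{1-\alpha}2\langle x,Mx\rangle-C(1+\|x\|).
\]
Thus $E$ is bounded below and has bounded sublevel sets. Convexity gives
$\Psi(Mx_{k+1}+b)\ge\Psi(Mx_k+b)+\langle f(Mx_k+b),M\delta_k\rangle$. Together
with \eqref{eq:rec} and $QM\succeq0$, this yields
\begin{equation}\label{eq:descent}
  E(x_{k+1})-E(x_k)
  \le-\langle(I+Q)\delta_k,M\delta_k\rangle+\tfrac12\langle\delta_k,M\delta_k\rangle
  \le-\tfrac12\langle\delta_k,M\delta_k\rangle .
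\end{equation}
So $(x_k)$ is bounded and $\delta_k\to0$. By \eqref{eq:rec}, every cluster point
of $(x_k)$ lies in $\mathcal F$.

\emph{Step 3: $\mathcal F$ is countable.}
Let $x\in\mathcal F$, and let $s$ be the vector of slopes at $w=Mx+b$. By
\eqref{eq:backward}, $x=P(s)+\alpha(Mx+b)$, so
\[
  x=(I-\alpha M)^{-1}(P(s)+\alpha b).
\]
Hence $x$, $w$ and each $\ell_j(w)$ are given by fixed polynomials in $s$. By
\eqref{eq:forward}, $s$ solves a system \eqref{eq:system} that does not depend on
$x$. Lemma~\ref{lem:count} leaves at most countably many choices for $s$, and $s$
determines $x$.

\emph{Step 4: convergence.}
Suppose that some coordinate of $x_k$ has $\liminf<\limsup$. It crosses each
intermediate value infinitely often, with steps tending to zero. By boundedness,
each such value is that coordinate of a cluster point. This gives uncountably many
points of $\mathcal F$, contrary to Step~3. Hence $x_k\to x^*\in\mathcal F$, and
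\eqref{eq:uz} gives $u_k\to u^*=b-Qx^*$ and $z_k\to z^*=x^*$. The limit is a fixed
point and satisfies the first two identities in \eqref{eq:kkt}. The third is
Proposition~\ref{prop:prior} at $w=x^*+u^*$.
\end{proof}

\begin{remark}[An alternative ending]
A reader willing to cite a consequence of \L{}ojasiewicz's inequality can bypass
the lemma for the convergence claim. \citet{absil} prove that a bounded sequence
converges if, for some real analytic $E$ and some $c>0$, it satisfies
$E(x_k)-E(x_{k+1})\ge c\|\nabla E(x_k)\|\|\delta_k\|$, and $E(x_{k+1})=E(x_k)$ only
when $\delta_k=0$. Our $E$ is analytic, and both conditions follow from
\eqref{eq:descent} because $\nabla E(x_k)=-(I-Q^2)\delta_k$. Nothing else in this
paper depends on this remark.
\end{remark}

\subsubsection{Proof of Theorem~\ref{thm:pgd} (PnP-PGD)}\label{app:pgd}

\begin{proof}
With $\rho=1/\eta$, the iteration is $x_{k+1}=f(Mx_k+b)$. This is \eqref{eq:rec}
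with $I$ in place of $I+Q$. The same replacement in \eqref{eq:descent} leaves its
final bound unchanged, so Steps 2--4 give $x_k\to x^*\in\mathcal F$.
Proposition~\ref{prop:prior} then gives $\nabla R(x^*)=b-Qx^*$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

For $N=1$ the idea is simple. If \eqref{eq:system} held on an interval, then
$1/(s(1-s))$ would be the derivative of a polynomial, although it has residue $1$
at the origin. The proof below carries out this argument on the algebraic
relations among the $s_j$.

We use one standard fact \citep[Chapter~VIII, \S5]{lang}. In characteristic zero,
a derivation of a field extends to any algebraic extension, and the extension is
unique, as one sees by differentiating minimal polynomials. Uniqueness also holds
for derivations with values in a larger field. It implies that extensions of
commuting derivations commute, and that extended derivations commute with
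automorphisms fixing the base field.

\begin{proof}
Suppose that there are uncountably many solutions. Let $K\subset\R$ be the
countable field generated by the $W_{ji}$ and the coefficients of the $h_j$.

\emph{A tangent direction.}
Each solution determines the ideal of polynomials over $K$ that vanish at it.
Ideals of $K[X_1,\dots,X_N]$ are finitely generated, so there are only countably
many. Hence some uncountable set $S$ of solutions shares a single ideal. Fix a
non-isolated point $s\in S$, and a unit vector $v$ that is a limit of vectors
$(s'-s)/\|s'-s\|$ with $s'\to s$ in $S\setminus\{s\}$. Every function $g$ that is
differentiable at $s$ and vanishes on $S$ satisfies $\langle\nabla g(s),v\rangle=0$.

This applies to every polynomial over $K$ that vanishes at $s$. So the rule
$D(g(s))=\langle\nabla g(s),v\rangle$ is well defined on $K[s]$, and it extends by
the quotient rule to a derivation $D$ from $L=K(s_1,\dots,s_N)$ to $\R$, with
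$Ds_i=v_i$. It also applies to the difference of the two sides of
\eqref{eq:system}, which gives
\begin{equation}\label{eq:tangent}
  \frac{Ds_j}{s_j(1-s_j)}-\sum_{i<j}W_{ji}\frac{Ds_i}{1-s_i}-D(h_j(s))=0 .
\end{equation}

\emph{A vanishing determinant.}
Let $J$ be the set of $j$ for which $s_j$ is transcendental over
$K(s_1,\dots,s_{j-1})$. Then $L_0=K(s_j:j\in J)$ is a field of rational functions
in independent variables, and $L$ is a finite extension of it. The partial
derivatives $\partial_k$ of $L_0$, $k\in J$, extend to commuting derivations of
$L$. Each $s_i$ is algebraic over $K(s_j:j\in J,\ j\le i)$, so
$\partial_ks_i=0$ for $k>i$. Also $D=\sum_{k\in J}v_k\partial_k$, since the two
sides agree on $L_0$. As $D\neq0$, the set $J$ is nonempty and
$(v_k)_{k\in J}\ne0$.

Work with differential forms in the $\dd s_k$, $k\in J$, with coefficients in $L$
and $\dd a=\sum_{k\in J}(\partial_ka)\,\dd s_k$. For $j\in J$, let
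\[
  \lambda_j=\frac{\dd s_j}{s_j(1-s_j)}-\sum_{i<j}W_{ji}\frac{\dd s_i}{1-s_i}.
\]
By \eqref{eq:tangent}, the square coefficient matrix of the forms
$\lambda_j-\dd(h_j(s))$ annihilates $(v_k)_{k\in J}$. Its determinant is therefore
zero:
\[
  \bigwedge_{j\in J}\bigl(\lambda_j-\dd(h_j(s))\bigr)=0 .
\]
Each $\lambda_j$ is closed, since each of its terms is a rational function of a
single $s_i$ times $\dd s_i$. When the product is expanded, every term other than
$\bigwedge\lambda_j$ is an exact form times a closed form, and so is exact. Thus
$\bigwedge\lambda_j$ is exact. The coefficient matrix of the $\lambda_j$ is
triangular, because $\partial_ks_i=0$ for $k>i$, and its diagonal entries are
$1/(s_j(1-s_j))$. Exactness therefore means that
\begin{equation}\label{eq:div}
  \prod_{j\in J}\frac1{s_j(1-s_j)}=\sum_{k\in J}\partial_k\eta_k
  \qquad\text{for some }\eta_k\in L .
\end{equation}

\emph{A nonzero residue.}
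Average \eqref{eq:div} over the Galois group of a normal closure of $L/L_0$. The
left side is unchanged, and the automorphisms commute with the $\partial_k$, so we
may take $\eta_k\in L_0$. Write $J=\{j_1,\dots,j_r\}$ and embed $L_0$ in the field
of iterated formal Laurent series $K((s_{j_1}))\cdots((s_{j_r}))$, where each
$\partial_k$ acts term by term. The coefficient of $\prod_{j\in J}s_j^{-1}$ on the
left of \eqref{eq:div} is $1$. On the right it is $0$, because a derivative with
respect to $s_k$ has no term in $s_k^{-1}$. This is a contradiction.
\end{proof}

\end{document}
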